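# A SHORT PROOF OF HAI'S CONDITION FOR NONEMPTINESS OF γ-SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a symmetrically γ-convex function whose domain contains a ball of radius greater than γ about $x_0$. N. N. Hai proved that if $f$ is locally Lipschitzian at $x_0$ and continuous at every point at distance γ from $x_0$, then its γ-subdifferential at $x_0$ contains its Clarke generalized gradient and is therefore nonempty. We obtain this theorem by taking one upper limit in the inequality that defines symmetric γ-convexity. Continuity may be weakened to upper semicontinuity, and a separate argument shows that the Lipschitz assumption follows from the other ones. Hai's corollaries for domains containing a ball of radius greater than $2\gamma$ about $x_0$ are also proved, without quoting any regularity theorem.

*Key words and phrases.* Symmetrically γ-convex function, γ-subdifferential, Clarke generalized gradient, Jensen inequality.

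## 1. Introduction

Derivatives and Clarke generalized gradients [1] depend only on the values of a function near a point, so they cannot tell a global minimizer from a local one. H. X. Phu [5–6] proposed to use difference quotients with a fixed step $\gamma>0$ instead. The resulting γ-subdifferential $\partial_\gamma f$ contains $0$ at every global minimizer, while many local minimizers fail this test.

In [2], N. N. Hai studied when $\partial_\gamma f(x_0)$ is nonempty. The main theorem there, [2, Proposition 3.2], concerns a symmetrically γ-convex function whose domain contains a ball of radius greater than γ about $x_0$. If $f$ is locally Lipschitzian at $x_0$ and continuous at the points at distance γ from $x_0$, then the Clarke generalized gradient $\partial f(x_0)$ lies in $\partial_\gamma f(x_0)$. Hai's proof, the only earlier one known to us, bounds the slope of $f$ over a segment of small length $t$ by its slope over an enclosing segment of length $t+\gamma$. It then moves that segment to $x_0$, estimates the error with the help of a Lipschitz constant, passes to the limit, and applies a formula for $\partial_\gamma f$ established beforehand.

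In this paper we compare the short segment with the *adjacent* segment of length exactly γ, and we take their common endpoint as the variable. The bound then does not depend on $t$. No error term arises, no formula for $\partial_\gamma f$ is needed, and the proof is one chain of inequalities (Proposition 3.1). The comparison is a rearrangement of the same Jensen inequality that Hai uses. With the common endpoint held fixed, it already appears in Hai's treatment of Gâteaux derivatives [2, Proposition 3.1]. Our contribution is to let this point move, as one does to prove that the directional derivative of a convex function is upper semicontinuous.

Section 2 contains only definitions and a standard fact about $\partial f$. Section 3 begins with the proof of the theorem. We then remove the Lipschitz assumption and give direct proofs of [2, Corollaries 3.3–3.5], which originally rested on regularity results of Hai and Phu [3–4].

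## 2. Definitions and notation

Throughout, $X\ne\{0\}$ is a real normed space with unit sphere $S$, the set $D\subset X$ is convex, and $\gamma>0$. We write $\mathcal U_r(x)$ and $S_r(x)$ for the closed ball and the sphere with center $x$ and radius $r$. The set $\operatorname{int}_rD$ consists of those $x$ for which $\mathcal U_{r'}(x)\subset D$ for some $r'>r$.

**Definition 2.1** ([6]). Let $f:D\to\mathbb R$ and $x_0\in\operatorname{int}_\gamma D$. A functional $\xi\in X^*$ belongs to the *γ-subdifferential* $\partial_\gamma f(x_0)$ if every $s\in S$ admits a $\lambda\in[0,\gamma]$ with
$$\gamma\langle\xi,s\rangle\le f(x_0+\lambda s)-f(x_0-(\gamma-\lambda)s).$$

**Definition 2.2** ([3]; see [2, Definition 2.2]). A function $f:D\to\mathbb R$ is *symmetrically γ-convex* if, on every segment $[a,b]\subset D$, the Jensen inequality
$$f(z)\le(1-\mu)f(a)+\mu f(b),\qquad z=(1-\mu)a+\mu b,\quad 0\le\mu\le1,$$
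holds whenever $\|z-a\|=\gamma$ or $\|z-b\|=\gamma$.

Written in terms of slopes, this definition reads
$$\frac{f(z)-f(z-ts)}{t}\le\frac{f(z+\gamma s)-f(z)}{\gamma}\tag{2.1}$$
for all $z\in X$, $s\in S$ and $t>0$ such that $z-ts$ and $z+\gamma s$ lie in $D$.

**Definition 2.3** ([1]). If $f$ is locally Lipschitzian at $x_0\in\operatorname{int}D$, put
$$f^\circ(x_0;v)=\limsup_{x\to x_0,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$
The *Clarke generalized gradient* $\partial f(x_0)$ is the set of $\xi\in X^*$ with $\langle\xi,v\rangle\le f^\circ(x_0;v)$ for all $v\in X$.

The function $f^\circ(x_0;\cdot)$ is sublinear and bounded by a multiple of the norm, so $\partial f(x_0)\neq\emptyset$ by the Hahn–Banach theorem [1, Propositions 2.1.1–2.1.2]. Completeness of $X$ plays no role in this fact.

## 3. Nonemptiness of γ-subdifferentials

In this section $f:D\to\mathbb R$ is always symmetrically γ-convex. We begin with Hai's theorem, with continuity weakened to upper semicontinuity.

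**Proposition 3.1.** *Let $x_0\in\operatorname{int}_\gamma D$. Assume that $f$ is locally Lipschitzian at $x_0$ and upper semicontinuous at every point of $S_\gamma(x_0)$. Then $\emptyset\ne\partial f(x_0)\subset\partial_\gamma f(x_0)$.*

*Proof.* We have noted that $\partial f(x_0)\ne\emptyset$. Let $\xi\in\partial f(x_0)$ and $s\in S$. Substitute $z=x+ts$ in the definition of $f^\circ(x_0;s)$ and apply (2.1):
$$\langle\xi,s\rangle\le\limsup_{z\to x_0,\ t\downarrow0}\frac{f(z)-f(z-ts)}{t}\le\limsup_{z\to x_0}\frac{f(z+\gamma s)-f(z)}{\gamma}\le\frac{f(x_0+\gamma s)-f(x_0)}{\gamma}.$$
The points involved eventually lie in $D$ because $x_0\in\operatorname{int}_\gamma D$. The last step uses upper semicontinuity at $x_0+\gamma s$ and continuity at $x_0$. Thus $\xi$ satisfies Definition 2.1 with $\lambda=\gamma$. □

This completes the proof of [2, Proposition 3.2]. The rest of the section shows when its assumptions hold automatically. The next two propositions adapt familiar arguments for convex functions. Regularity results of this kind for symmetrically γ-convex functions originate in [3–4], and we claim no priority for these two statements.

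**Proposition 3.2.** *Let $x_0\in\operatorname{int}_\gamma D$. If, for some $s\in S$, the function $f$ is bounded above near both $x_0+\gamma s$ and $x_0-\gamma s$, then $f$ is locally Lipschitzian at $x_0$.*

*Proof.* Choose $0<\delta<\gamma$ and $M>f(x_0)$ such that $\mathcal U_{\gamma+2\delta}(x_0)\subset D$ and $f\le M$ on the two balls $\mathcal U_{2\delta}(x_0\pm\gamma s)$. Put $g=M-f$. Suppose that $x$ and $z=x+tu$ lie in $\mathcal U_\delta(x_0)$, where $t>0$ and $u\in S$ is within $\delta/\gamma$ of $s$ or of $-s$. Then $f(z+\gamma u)\le M$, and (2.1) gives
$$g(x)\le(1+t/\gamma)\,g(z).\tag{3.1}$$

Set $N=2\gamma/\delta$ and $V=\mathcal U_{\delta/(2N+1)}(x_0)$. For distinct $x,y\in V$, let $d=\|x-y\|$ and $z=x+Nds\in\mathcal U_\delta(x_0)$. We have $y-z=-Nd(s+w)$ with $\|w\|=1/N$, so the unit vector along $y-z$ is within $2/N=\delta/\gamma$ of $-s$. Applying (3.1) from $x$ to $z$ and then from $z$ to $y$, we get
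$$g(x)\le\Big(1+\frac{Nd}{\gamma}\Big)\Big(1+\frac{\|y-z\|}{\gamma}\Big)g(y).$$
The choice $x=x_0$ shows that $g>0$ on $V$. Since $\|y-z\|\le(N+1)d$, it follows that
$$\log g(x)-\log g(y)\le(2N+1)\|x-y\|/\gamma,\qquad x,y\in V.$$
Hence $\log g$ is Lipschitzian and bounded on $V$, and so is $f=M-g$. □

An upper semicontinuous real function is locally bounded above. Propositions 3.1 and 3.2 therefore yield the following.

**Corollary 3.1.** *If $x_0\in\operatorname{int}_\gamma D$ and $f$ is upper semicontinuous at every point of $S_\gamma(x_0)$, then $f$ is locally Lipschitzian at $x_0$ and $\emptyset\ne\partial f(x_0)\subset\partial_\gamma f(x_0)$.*

To verify upper semicontinuity we use a Jensen inequality for several points.

**Proposition 3.3.** *Let $y_0,\dots,y_m\in D$ and $\|y_i-y_0\|>\gamma$ for $i\ge1$. If $\lambda_0,\dots,\lambda_m\ge0$ have sum $1$ and $\lambda_0$ is sufficiently close to $1$, then*
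$$f\Big(\sum_{i=0}^m\lambda_iy_i\Big)\le\sum_{i=0}^m\lambda_if(y_i).$$

*Proof.* First, the Jensen inequality on $[a,b]\subset D$ holds at every $z\in[a,b]$ with $\|b-z\|\ge\gamma$. Indeed, for $z\ne a$ and $s=(b-z)/\|b-z\|$, inequality (2.1) and Definition 2.2 on $[z,b]$ give
$$\frac{f(z)-f(a)}{\|z-a\|}\le\frac{f(z+\gamma s)-f(z)}{\gamma}\le\frac{f(b)-f(z)}{\|b-z\|}.$$

Now put $w_k=\lambda_0+\dots+\lambda_k$ and $z_k=(\lambda_0y_0+\dots+\lambda_ky_k)/w_k$. If $\lambda_0$ is close to $1$, all the $z_k$ are close to $y_0$, so $\|y_k-z_k\|>\gamma$ for $k\ge1$. As $z_k\in[z_{k-1},y_k]$, we obtain
$$w_kf(z_k)\le w_{k-1}f(z_{k-1})+\lambda_kf(y_k).$$
Summing over $k=1,\dots,m$ proves the assertion. □

The next statement contains both Corollary 3.3 and Corollary 3.4 of [2]. The former assumes a Lipschitz condition at $x_0$, and the latter an upper bound on a ball of radius greater than $2\gamma$.

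**Corollary 3.2.** *If $x_0\in\operatorname{int}_{2\gamma}D$ and $f$ is bounded above on some neighborhood of $x_0$, then $f$ is locally Lipschitzian at $x_0$ and $\emptyset\ne\partial f(x_0)\subset\partial_\gamma f(x_0)$.*

*Proof.* Let $f\le M$ near $x_0$. By Corollary 3.1, it is enough to prove upper semicontinuity at $y=x_0+\gamma s$ for each $s\in S$.

Fix $0<\varepsilon<\gamma$, and write a point $z$ near $y$ as $z=y+\varepsilon s+tu$ with $t>0$ and $u\in S$. As $z\to y$, we have $t\to\varepsilon$, $u\to-s$ and $z+\gamma u\to x_0$. Thus (2.1), in the direction $u$, gives
$$\limsup_{z\to y}f(z)\le\frac{\gamma f(y+\varepsilon s)+\varepsilon M}{\gamma+\varepsilon}.\tag{3.2}$$
Since $y+rs\in D$ for some $r>\gamma$, Proposition 3.3 with $m=1$ shows that $\limsup_{\varepsilon\downarrow0}f(y+\varepsilon s)\le f(y)$. It remains to let $\varepsilon\downarrow0$ in (3.2). □

Finally we recover [2, Corollary 3.5].

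**Corollary 3.3.** *Let $\dim X<\infty$ and $x_0\in\operatorname{int}_{2\gamma}D$. Then $\partial_\gamma f(x_0)$ is a nonempty compact convex set.*

*Proof.* Take a basis $e_1,\dots,e_n$ of unit vectors. Proposition 3.3, applied to $y_0=x_0$ and the $2n$ points $x_0\pm2\gamma e_i$, shows that $f$ is bounded above near $x_0$. Hence $\partial_\gamma f(x_0)\neq\emptyset$ by Corollary 3.2.

For the other assertions we repeat the argument of [2, Proposition 2.5]. Let $s\in S$ and $\lambda\in[0,\gamma]$. On the segment $[x_0-(\gamma-\lambda)s,\ x_0+\gamma s]$, Definition 2.2 applies at $x_0$ and at $x_0+\lambda s$. The sum of the two inequalities is
$$f(x_0+\lambda s)-f(x_0-(\gamma-\lambda)s)\le f(x_0+\gamma s)-f(x_0).$$
So $\lambda=\gamma$ is always the best choice in Definition 2.1, and $\partial_\gamma f(x_0)$ is the intersection of the closed half-spaces
$$\{\xi\in X^*:\ \gamma\langle\xi,s\rangle\le f(x_0+\gamma s)-f(x_0)\},\qquad s\in S.$$
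It is therefore closed and convex. The half-spaces with $s=\pm e_i$ show that it is bounded. □

## 4. Concluding remarks

The inclusion in Proposition 3.1 can fail if the assumption on $S_\gamma(x_0)$ is omitted. Take $\gamma=1$, $D=[-3/2,3/2]\subset\mathbb R$, $x_0=0$ and
$$f(x)=\begin{cases}0,&-3/2\le x\le0,\\ \min\{2x,\ x/2+1/4\},&0<x\le1/2,\\ x,&1/2<x\le1,\\ 4x-2,&1<x\le3/2.\end{cases}$$

We check (2.1). For $s=1$ we must have $z\le1/2$. If $z\le0$, the left side is $0$ and the right side is nonnegative. If $z>0$, the left side is at most $2$ and the right side is $4z+2-f(z)\ge2$. For $s=-1$, since $f\ge0$, it suffices to have $(f(z+t)-f(z))/t\ge f(z)$. For $z$ in the four listed intervals this slope is at least $0$, $1/2$, $1$ and $4$, respectively, and $f(z)$ is at most the same number.

Thus $f$ is symmetrically $1$-convex, and it is Lipschitzian near $0\in\operatorname{int}_1D$. We have $\partial f(0)=[0,2]$, whereas Definition 2.1 with $s=1$ forces $\xi\le1$ for every $\xi\in\partial_1f(0)$.

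This example concerns the inclusion only, since $0\in\partial_1f(0)$. We have not decided whether nonemptiness in Corollary 3.3 extends to all points of $\operatorname{int}_\gamma D$.
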